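\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{fullpage}
\usepackage{parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newenvironment{proof}{{\bf Proof.} }{\hfill$\blacksquare$}

\title{The stability of fixed points for a Hebbian Kuramoto model\\ by completing the square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the Kuramoto model on a finite graph with symmetric couplings that follow a Hebbian cosine rule with damping $\alpha>0$. Bronski, He, Li, Liu, Sponseller and Wolbert proved that doubling the angles matches the fixed points of this model with those of the classical Kuramoto model with edge weights $\frac{1}{2\alpha}$, and preserves the dimension of the unstable manifold. We obtain both assertions from one identity: in suitable coordinates, twice the Hebbian energy is the classical energy plus a sum of squares. No entry of the Jacobian of either model is computed. Combined with a theorem of Absil and Kurdyka, the identity also shows that the correspondence preserves Lyapunov stability, even at degenerate fixed points.
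\end{abstract}

{\bf A Hebbian network of oscillators has a variable for every edge as well as for every vertex, yet its fixed points have exactly as many unstable directions as those of a network with constant couplings. The reason is visible in the energy, which is an upward parabola in each coupling strength. If each coupling is measured from the bottom of its parabola then the edge variables separate from the angles, and what is left is the energy of the classical Kuramoto model.}

\section{Introduction}

In models of neural plasticity the connection between two oscillators strengthens when they are in phase. Take a finite simple undirected graph with $N$ vertices and $E$ edges, and write $N(i)$ for the set of neighbors of $i$. Each vertex carries an angle $\theta_i$ and a natural frequency $\omega_i$, and each edge carries one real variable $\gamma_{ij}=\gamma_{ji}$. The Hebbian Kuramoto model with damping $\alpha>0$ is
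\begin{align}
\begin{split}
\frac{d\theta_i}{dt} &= \omega_i+\sum_{j\in N(i)}\gamma_{ij}\sin(\theta_j-\theta_i),\\
\frac{d\gamma_{ij}}{dt} &= \cos(\theta_i-\theta_j)-\alpha\gamma_{ij}.
\end{split}
\label{eqn:Hebb}
\end{align}
We compare it with the classical Kuramoto model \cite{K} on the same graph and with the same frequencies,
\begin{equation}
\frac{d\phi_i}{dt}=\omega_i+\frac{1}{2\alpha}\sum_{j\in N(i)}\sin(\phi_j-\phi_i).
\label{eqn:Kur}
\end{equation}

Synchronization for (\ref{eqn:Hebb}) was studied by Ha, Noh and Park \cite{HNP}. The following results on its fixed points are the closest to this note.
\begin{itemize}
\item Seliger, Young and Tsimring \cite{SYT} observed, for all-to-all coupling, that inserting the stationary coupling strengths gives a Kuramoto model in the doubled angles.
\item Gushchin, Mallada and Tang \cite{GMT} used the gradient structure for identical oscillators on a connected graph. Treating the Hessian edge by edge, they found one sufficient condition for stability and another for instability. Kastendiek et al.\ \cite{KNDGH} later derived local sufficient conditions for stability from control theory.
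\item Bronski, He, Li, Liu, Sponseller and Wolbert \cite[Theorem 2.3]{BHLLSW} proved that, for any graph and any frequencies, the fixed points of (\ref{eqn:Hebb}) and (\ref{eqn:Kur}) correspond under $\phi=2\theta$ and have unstable manifolds of equal dimension.
\end{itemize}

Our purpose is to give a simpler proof of the last result. The argument in \cite{BHLLSW}, which is the only earlier proof we know, first matches the fixed points by elimination. It then computes the three blocks of the Jacobian, applies Haynsworth's inertia formula \cite{Haynsworth}, evaluates the Schur complement by means of a weighted incidence matrix, and recognizes the result entry by entry as a multiple of the classical Jacobian.

We replace all of these steps by completing one scalar square in the energy \emph{before} differentiating. Beyond that, the proof needs only the chain rule and the diagonalization of a symmetric matrix. The device itself is old. It is the algebra behind the Hubbard--Stratonovich transformation \cite{Hubbard}, and it produces an explicit global instance of the splitting familiar in Morse theory \cite{GM}. Neither of those results is used here.

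\section{Main Results}

We take the angles to be real numbers, so that halving them is unambiguous.\footnote{On the torus a point has $2^N$ halves. The results apply to each of them, by choosing a suitable lift.} As in \cite{BHLLSW}, the dimension of the unstable manifold of a fixed point means the number of positive eigenvalues of the linearization, counted with multiplicity. Zero eigenvalues are allowed.

Equations (\ref{eqn:Hebb}) and (\ref{eqn:Kur}) are the gradient flows $(\dot\theta,\dot\gamma)=-\nabla H$ and $\dot\phi=-\nabla V$ of the energies
\begin{align*}
H(\theta,\gamma)&=-\omega\cdot\theta+\sum_{\{i,j\}}\Big(\frac{\alpha}{2}\gamma_{ij}^2-\gamma_{ij}\cos(\theta_i-\theta_j)\Big),\\
V(\phi)&=-\omega\cdot\phi-\sum_{\{i,j\}}\frac{1+\cos(\phi_i-\phi_j)}{2\alpha},
\end{align*}
where the sums count each edge once. Since $2\cos^2x=1+\cos 2x$, any real numbers $s$ and $x$ satisfy
\[
\alpha s^2-2s\cos x=\alpha\Big(s-\frac{\cos x}{\alpha}\Big)^2-\frac{1+\cos 2x}{2\alpha}.
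\]
Putting $s=\gamma_{ij}$ and $x=\theta_i-\theta_j$ and summing over the edges gives the following.

\begin{obs}
In the variables $\phi=2\theta$ and $u_{ij}=\gamma_{ij}-\frac1\alpha\cos(\theta_i-\theta_j)$ we have
\begin{equation}
2H(\theta,\gamma)=V(\phi)+\alpha|u|^2.
\label{eqn:split}
\end{equation}
The map $(\theta,\gamma)\mapsto(\phi,u)$ is a diffeomorphism of $\mathbb R^{N+E}$, with inverse
\begin{equation}
\theta=\frac{\phi}{2},\qquad \gamma_{ij}=u_{ij}+\frac1\alpha\cos\frac{\phi_i-\phi_j}{2}.
\label{eqn:inverse}
\end{equation}
\end{obs}

The fixed points of a gradient flow are the critical points of its energy $f$. The \emph{Morse index} of a critical point $p$ is the largest dimension of a subspace on which the Hessian $D^2f(p)$ is negative definite. We recall why the index counts unstable directions, and why it may be computed in any coordinates. Both facts are standard (compare \cite[\S2]{Milnor}).

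\begin{lem}
\label{lem:index}
Let $f:\mathbb R^n\to\mathbb R$ be smooth. The dimension of the unstable manifold of a fixed point $p$ of $\dot x=-\nabla f$ is the Morse index of $f$ at $p$. If $f=g\circ\Psi$ for a diffeomorphism $\Psi$, then $\Psi$ maps the critical points of $f$ bijectively to those of $g$ and preserves their indices.
\end{lem}

\begin{proof}
Suppose that the linearization $-D^2f(p)$ has $k$ positive eigenvalues. The Hessian is negative definite on the span of their eigenvectors. It is nonnegative on the orthogonal complement, which contains a nonzero vector of every subspace of dimension greater than $k$. So the index is $k$.

For any point $p$ the matrix $L=D\Psi(p)$ is invertible, and $Df(p)=Dg(\Psi(p))L$. Hence $Df(p)$ and $Dg(\Psi(p))$ vanish together. When they do, the chain rule gives $D^2f(p)(v,v)=D^2g(\Psi(p))(Lv,Lv)$, so the indices agree.
\end{proof}

By the lemma, the fixed points of (\ref{eqn:Hebb}) and their unstable dimensions can be read from the right side of (\ref{eqn:split}), since the factor $2$ affects neither critical points nor indices. The critical points of $V(\phi)+\alpha|u|^2$ are exactly the points $(\phi^*,0)$ with $\nabla V(\phi^*)=0$. The Hessian at such a point is the direct sum $D^2V(\phi^*)\oplus2\alpha I_E$, which has as many negative eigenvalues as $D^2V(\phi^*)$ because $\alpha>0$. Setting $u=0$ in (\ref{eqn:inverse}) completes the proof of the theorem.

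\begin{thm}[Bronski, He, Li, Liu, Sponseller and Wolbert]
\label{thm:main}
Fix a finite simple undirected graph, $\omega\in\mathbb R^N$ and $\alpha>0$. Then $\phi^*$ is a fixed point of (\ref{eqn:Kur}) if and only if
\begin{equation}
\theta^*=\frac{\phi^*}{2},\qquad \gamma^*_{ij}=\frac1\alpha\cos\frac{\phi_i^*-\phi_j^*}{2}
\label{eqn:corr}
\end{equation}
is a fixed point of (\ref{eqn:Hebb}), and every fixed point of (\ref{eqn:Hebb}) has this form. The unstable manifolds of $\phi^*$ and of $(\theta^*,\gamma^*)$ have the same dimension.
\end{thm}

The statement in the arXiv version of \cite{BHLLSW} omits the division by $2$ inside the cosine. This is a misprint: the fixed point equations derived there give (\ref{eqn:corr}).

\begin{remark}
Applying Lemma \ref{lem:index} to $-H$ and $-V$ shows that the Hebbian linearization has exactly $E$ more negative eigenvalues than the classical one. The two therefore have the same number of zero eigenvalues.

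The proof also covers general interactions. Replace $\cos$ in $H$ by a smooth even function $F$, and put $u_{ij}=\gamma_{ij}-F(\theta_i-\theta_j)/\alpha$. Then
\[
H=W(\theta)+\frac\alpha2|u|^2,\qquad W(\theta)=-\omega\cdot\theta-\frac{1}{2\alpha}\sum_{\{i,j\}}F(\theta_i-\theta_j)^2,
\]
so the critical points of $H$ correspond to those of $W$, with equal indices. This accounts for the edge weights $(F')^2+FF''$ in \cite[Remark 2.4]{BHLLSW}, which are just $(F^2/2)''$.

To compare the two proofs, note that the derivative of (\ref{eqn:inverse}) is, apart from the scaling of the angles, the triangular matrix that produces the Schur complement in \cite{BHLLSW}. Here we only need to know that it is invertible.
\end{remark}

The identity (\ref{eqn:split}) is exact, so it also applies where linearization is inconclusive. To use it there we quote a theorem of Absil and Kurdyka \cite{AK}, which played no part above: if $f$ is real analytic near $p\in\mathbb R^n$, then $p$ is a Lyapunov stable fixed point of $\dot x=-\nabla f$ if and only if it is a local minimum of $f$, not necessarily strict.

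\begin{cor}
\label{cor:Lyap}
In the setting of Theorem \ref{thm:main}, a fixed point $\phi^*$ of (\ref{eqn:Kur}) is Lyapunov stable if and only if the corresponding fixed point $(\theta^*,\gamma^*)$ of (\ref{eqn:Hebb}) is Lyapunov stable.
\end{cor}

\begin{proof}
The point $\phi^*$ is a local minimum of $V$ exactly when $(\phi^*,0)$ is a local minimum of $V(\phi)+\alpha|u|^2$. By (\ref{eqn:split}) this happens exactly when $(\theta^*,\gamma^*)$ is a local minimum of $H$. Both $V$ and $H$ are real analytic, so the quoted theorem applies to each.
\end{proof}

\section{An Example}

Consider two oscillators joined by an edge, with $\omega=(w,-w)$. In terms of $x=\phi_1-\phi_2$ the classical energy is
\[
V=-wx-\frac{1+\cos x}{2\alpha}.
\]
Its critical points solve $\sin x=2\alpha w$, and the corresponding Hebbian fixed points have $\theta_1-\theta_2=x/2$ and $\gamma_{12}=\frac1\alpha\cos(x/2)$. By Theorem \ref{thm:main} they have one unstable direction if $\cos x<0$, and none otherwise.

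At the threshold $w=\frac{1}{2\alpha}$ the fixed point $x=\pi/2$ has no positive eigenvalue in either model. However $V''(\pi/2)=0$ and $V'''(\pi/2)=-\frac{1}{2\alpha}\neq0$, so it is not a local minimum and is therefore not Lyapunov stable. By Corollary \ref{cor:Lyap} the Hebbian fixed point is unstable as well, which the eigenvalue count alone does not detect.

\section{Conclusions}

For symmetric couplings and positive damping, a change of variables turns twice the Hebbian energy into the classical energy plus $\alpha|u|^2$. The correspondence of fixed points and the equality of their unstable dimensions both follow at once, and the theorem of Absil and Kurdyka adds the equivalence of Lyapunov stability. The change of variables is not an isometry, so it relates the energies and not the trajectories. We make no claim about rates of convergence or basins of attraction.

\end{document}
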